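\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Verifying Maximality of Control Invariant V-Polytopes is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a given control invariant polytope is the maximal one for a discrete-time linear system with polytopic constraints. If the polytope has an equilibrium in its interior, this can be decided in polynomial time from an H-representation, but is \textsc{EXPTIME}-complete from a V-representation. The two representations thus exchange the roles they have in verifying invariance, and the separation is unconditional. With no assumption on the system or the polytope, deciding whether an H-polytope equals the maximal control invariant set is \textsc{coNP}-complete. It follows that this set can be computed exactly whenever it is a polytope, even if the classical set iteration never terminates.
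\end{abstract}

\noindent\textit{Keywords:} Linear Systems, Maximal Control Invariant Sets, Computational Complexity

\section{Introduction}

A control invariant subset of a constraint set $X$ is maximal if it contains every state that can be kept in $X$ forever. This set, denoted by $C(X)$, is the largest region in which any controller can operate safely~\cite{Blanchini2015}. It is classically approached by iterating a one-step backward map, from the outside~\cite{Bertsekas1972} or from the inside~\cite{Gutman1987}. Neither iteration needs to terminate, and the inner one can stall at a smaller set. Conditions for its convergence are given in~\cite{Gutman1987,Liu2022}.

Villanueva and Houska~\cite{Villanueva2026} recently showed that verifying control invariance is \textsc{coNP}-complete for H-polytopes, whereas linear programming suffices for V-polytopes~\cite{Gutman1986}. They deduce that computing $C(X)$ is \textsc{coNP}-hard in every output format that can be compared efficiently with an H-polytope. Our question concerns the comparison itself: given a control invariant polytope $P$, can we decide whether $P=C(X)$ without computing $C(X)$, and does the representation of $P$ matter?

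Invariance is a statement about one time step. Maximality is a statement about all infinite trajectories, so even its decidability is not evident. The closest results concern loops defined by linear inequalities over the reals. Karimov, Ouaknine and Worrell~\cite{Karimov2026} proved that such a loop has an infinite run only if it has an exponential-polynomial one. Zhao, Zhao and Gan~\cite{Zhao2026} proved that termination is \textsc{coNP}-complete, and credit an independent upper bound to Wang and Tan. The least growth rate of a run is studied in~\cite{Arithmetic2026}. In our problem, infinite runs always exist. The issue is whether one of them stays in the non-convex set $X\setminus P$, where it may converge to $P$ and keep changing the inequality that it violates.

\subsection*{Contribution}

The last row of the following table is Theorem~\ref{thm::main}. It concerns polytopes that are known to be control invariant and have an equilibrium in their interior.
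\begin{center}
\begin{tabular}{lll}
\hline
 & H-polytope & V-polytope\\
\hline
Invariance & \textsc{coNP}-complete~\cite{Villanueva2026} & polynomial time~\cite{Gutman1986}\\
Maximality & polynomial time & \textsc{EXPTIME}-complete\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm::general} removes both hypotheses for H-polytopes: deciding $P=C(X)$ is \textsc{coNP}-complete. Corollary~\ref{cor::compute} then gives an algorithm that finds $C(X)$ whenever this set is a polytope.

\section{Preliminaries}

This section collects the facts and conventions used in the proofs.

\subsection{Complexity Classes}

The class \textsc{EXPTIME} consists of the problems decidable in time $2^{\mathrm{poly}(s)}$ on inputs of length $s$. By the time hierarchy theorem, no \textsc{EXPTIME}-hard problem has a polynomial-time algorithm~\cite{Arora2009}.

A \emph{monotone straight-line program} is a finite list of commands. Each command replaces one variable by the maximum of finitely many terms, and each term is a sum of variables and a constant $0$ or $1$.

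\begin{theorem}[Balaji et al.\ {\cite[Prop.~6, Thms.~5 and~7]{Balaji2019}}]
\label{thm::powering}
Given a monotone straight-line program computing a map $\Phi$, a non-negative integer vector $v$, an integer $N$ in binary, and indices $i,j$, it is \textsc{EXPTIME}-complete to decide whether $\Phi^N(v)_i\ge\Phi^N(v)_j$.
\end{theorem}

\subsection{Polytopes and Linear Programs}

An H-polytope is given by inequalities, and a V-polytope as the convex hull of a list of points. For a candidate with $\mathsf f$ inequalities we write
\[
P=\{x\in\R^n\mid g(x)\le0\},\qquad g(x)=Hx-h\in\R^{\mathsf f}.
\]
A linear program with a finite optimum has a \emph{basic} optimal solution, obtained by solving a non-singular square subsystem and setting the other variables to zero~\cite{Schrijver1986}. By Cramer's rule, the entries and slacks of a basic solution are, up to sign, ratios of minors of the augmented matrix. In particular, feasibility depends only on the signs of these minors.

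We also need a parametric version. Suppose that the data are affine in a real parameter $\zeta$, and that the optimum is finite for all $\zeta$ in a one-sided neighborhood of $\lambda$. One subsystem is then optimal along a sequence $\zeta_k\to\lambda$. Its solution is a rational function of $\zeta$, whose denominator has degree at most the number of variables. This solution is feasible on a smaller one-sided neighborhood, because rational functions change sign only finitely often. We call it a \emph{rational selection}.

\subsection{Maximal Control Invariance}

We consider the system
\begin{equation}
\label{eq::system}
x^+=Ax+Bu,\qquad x\in X\subseteq\R^n,\quad u\in\U\subseteq\R^m .
\end{equation}
A \emph{trajectory} is an infinite sequence $(x_t,u_t)_{t\ge0}$ satisfying the dynamics and both constraints. An \emph{equilibrium} is the state of a constant trajectory. The set of initial states of trajectories is $C(X)$. Let
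\[
\Pre(P)=\{x\in X\mid \exists u\in\U:\ Ax+Bu\in P\}.
\]

\begin{definition}
A set $P\subseteq X$ is \emph{control invariant} if $P\subseteq\Pre(P)$, and \emph{maximal} if $P=C(X)$.
\end{definition}

A maximal set satisfies $\Pre(P)=P$. The converse fails, for example for $x^+=x$.

\begin{assumption}[Input Data]
\label{ass::data}
The sets $X$, $\U$ and $P$ are non-empty polytopes, and $X$ is in H-representation. In all statements about complexity, the data are rational and encoded in binary.
\end{assumption}

The set $\U$ may be given in either form. If $\U=\operatorname{conv}(V)$, we replace $B$ by $BV$ and $\U$ by the unit simplex, so an H-representation is always available.

\section{Verification of Maximality}

We begin with the usual situation in control design, in which the candidate surrounds an operating point.

\begin{theorem}
\label{thm::main}
Let $P\subseteq X$ be a control invariant polytope with an equilibrium in its interior. Deciding whether $P$ is maximal is \textsc{EXPTIME}-complete if $P$ is a V-polytope. It takes polynomial time if $P$ is an H-polytope.
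\end{theorem}

We first reduce the problem of Theorem~\ref{thm::powering} to the V-polytope case. Both upper bounds then follow from a criterion involving periodic trajectories.

\subsection{Hardness}

The reduction builds a time-varying system with an exponentially long period. A polytope with few vertices, but with one facet for each phase, then serves as its clock.

\paragraph{A normal form.}
Treat the constant $1$ as an additional variable. Each of the commands $\varphi_1,\dots,\varphi_r$ of the program then has the form
\begin{equation}
\label{eq::phi}
\varphi(v)=\max_l\,Q_lv ,
\end{equation}
with non-negative integer matrices $Q_l$ and a componentwise maximum. The map
\[
(v^1,\dots,v^r)\mapsto\bigl(\varphi_r(v^r),\varphi_1(v^1),\dots,\varphi_{r-1}(v^{r-1})\bigr)
\]
also has this form, and its $rN$-th iterate sends $(v,0,\dots,0)$ to $(\Phi^N(v),0,\dots,0)$. Append one more coordinate, which is replaced at each step by the sum of all coordinates and influences no other one. Put $\alpha=\ones+e_j$ and $\beta=\ones+e_i$. After renaming, it is \textsc{EXPTIME}-hard to decide whether
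\[
\gamma:=\frac{\alpha^\tr\varphi^N(v)}{\beta^\tr\varphi^N(v)}\ \le\ 1,
\]
where $\varphi$ is given by~\eqref{eq::phi}, every $Q_l$ has $\ones^\tr$ as its last row, $\alpha,\beta>0$, and $0\ne v\ge0$.

\paragraph{A periodic system.}
Let $p_1,\dots,p_k$ be the first $k$ primes, with $k$ minimal such that $L=p_1\cdots p_k\ge2N+4$. Their sum is polynomial in $\log N$. Consider a non-negative state $w=(a,b,d)$, with $a$ scalar, and non-negative auxiliary vectors $q=(q_l)$. The \emph{phase} is the time modulo $L$. Each component of $w$ obeys one rule at a special phase and another rule at all other phases:
\[
\begin{array}{c|c|l|l}
 &\text{special phase}&\text{rule at that phase}&\text{rule at other phases}\\
\hline
b&0&b^+\le a\alpha& b^+\le\sum_lQ_l^\tr q_l,\ \ \sum_lq_l\le b\\
d&N+1&\beta^\tr d^+\le v^\tr b& Q_ld^+\le d\ \text{ for all } l\\
a&2N+2&a^+v\le d& a^+\le a
\end{array}
\]
An infinite solution has \emph{margin} $\varepsilon$ if every scalar inequality in force has slack at least $\varepsilon$.

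\begin{lemma}
\label{lem::margin}
If $\gamma\le1$, no solution has positive margin, whatever its initial phase. If $\gamma>1$, some $L$-periodic solution has positive margin.
\end{lemma}

\begin{proof}
Take a solution with margin $\varepsilon>0$ and count time from any occurrence of phase $0$. The second rule for $b$ gives $\xi^\tr b^+\le\varphi(\xi)^\tr b$ for all $\xi\ge0$. The second rule for $d$ says $\varphi(d^+)\le d$. Since $\varphi$ is monotone and positively homogeneous,
\begin{align*}
a_{2N+3}\,\beta^\tr\varphi^N(v)
&\le\beta^\tr\varphi^N(d_{2N+2})\le\beta^\tr d_{N+2}\\
&\le v^\tr b_{N+1}\le\varphi^N(v)^\tr b_1\le a_0\,\alpha^\tr\varphi^N(v).
\end{align*}
Hence $a_L\le\gamma a_0-\varepsilon$. If $\gamma\le1$, repeating this over successive periods contradicts $a\ge0$.

Now let $1<\kappa<\gamma$, and let $\delta>0$ be small. We define each component for one period, starting just after its special phase, and extend it periodically.

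Let $a$ decrease strictly from $a_{2N+3}=\kappa$ through $a_L=1$ to $a_{L+2N+2}=1/2$.

Set $b_1=(1-\delta)\alpha$. For $1\le t<L$, assign each entry of $(1-\delta)b_t$ to the same position of one vector $q_l$, leave the other entries of $q$ zero, and set $b_{t+1}=(1-\delta)\sum_lQ_l^\tr q_l$. For $t\le N$, choose for each position an index $l$ that attains the maximum in $\varphi(\varphi^{N-t}(v))$. At phase $0$, put $q=0$. The rows of ones keep every $b_t$ positive, and
\[
v^\tr b_{N+1}=(1-\delta)^{2N+1}\alpha^\tr\varphi^N(v).
\]

Set $d_{2N+2}=\kappa v+\delta\ones$ and $d_t=\varphi(d_{t+1})+\delta\ones$ for $t=2N+1,\dots,N+2$. For $2N+2\le t\le L+N$, choose $d_{t+1}>0$ so small that $\varphi(d_{t+1})<d_t$.

All rules except the special rule for $d$ hold strictly by construction. That rule is also strict for small $\delta$, because $\beta^\tr d_{N+2}\to\kappa\beta^\tr\varphi^N(v)<\alpha^\tr\varphi^N(v)$ as $\delta\to0$.
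\end{proof}

\paragraph{The clock.}
We count phases with cycles of prime lengths, a device familiar from unary automata~\cite{Stockmeyer1973}. Let $c=(c_1,\dots,c_k)$, where $c_i$ is a real vector indexed by the residues modulo $p_i$ whose entries sum to zero. We use coordinates on this space by omitting one entry of each block. Define
\[
c_i^+(r)=c_i(r-1),\qquad \chi_\tau(c)=\sum_ic_i(\tau\bmod p_i)\quad(\tau\in\mathbb Z/L\mathbb Z).
\]
Then $\chi_{\tau+1}(c^+)=\chi_\tau(c)$. By the Chinese remainder theorem,
\[
D:=\{c\mid\chi_\tau(c)\le1\text{ for all }\tau\}=\Bigl\{c\Bigm|\sum_i\max_rc_i(r)\le1\Bigr\}.
\]
The function $\max_rc_i(r)$ is the gauge of the simplex with vertices $\ones-p_ie_r$. Thus $D$ is the convex hull of the $\sum_ip_i$ points having one block of this form and all other blocks zero. The origin is an interior point of $D$.

Write each scalar inequality of the periodic system as $\ell(w,w^+,q)\le0$, and let $T$ be the set of phases at which it is in force. Replace it by the time-invariant constraint
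\begin{equation}
\label{eq::gate}
\ell(w,w^+,q)\ \le\ 1-\max_{\tau\in T}\chi_\tau(c).
\end{equation}
If $T$ is a singleton, this is one linear inequality. Otherwise $T$ is the complement of one phase $\tau_0$. Introduce auxiliary variables $\bar c_j$ with $\bar c_j\ge c_j(r)$ for all $j,r$. Then~\eqref{eq::gate} is expressed by
\[
\ell(w,w^+,q)+c_i(r)+\sum_{j\ne i}\bar c_j\le1
\quad\text{for all $i$ and all $r\not\equiv\tau_0\pmod{p_i}$}.
\]
Collect these polynomially many affine inequalities, including those for $\bar c$, as $E(c,w,w^+,q,\bar c)\ge0$. They imply all constraints~\eqref{eq::gate}, and are equivalent to them when $\bar c_j=\max_rc_j(r)$.

\paragraph{The instance.}
The state is $x=(c,w,e)$ and the input is $u=(w',q,\bar c,s)$. The clock evolves as above, and
\[
w^+=w',\qquad e^+=E(c,w,w',q,\bar c)-s .
\]
The constant term of $E$ is supplied by one further input, fixed to $1$, so the system has the form~\eqref{eq::system}. With $\Delta=\{(w,e)\ge0\mid\ones^\tr w+\ones^\tr e\le1\}$, put
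\begin{gather*}
X=\{c\mid c_i(r)\le2\text{ for all }i,r\}\times\Delta,\qquad P=D\times\Delta,\\
\U=\{u\ge0\mid\ones^\tr u\le K\}\times\{1\}.
\end{gather*}
Choose $K$, of polynomial bit length, so large that for $x\in X$ every input with entries of $w',q,\bar c$ in $[0,2]$ and with $0\le s\le E$ is admissible. The polytope $P$ has polynomially many vertices, and the instance can be constructed in polynomial time. Since $\U$ is a simplex, its representation is immaterial.

The set $P$ is control invariant. Indeed, take $w'=0$, $q=0$ and $\bar c_j=\max_rc_j(r)$. Every $\ell$ is then non-positive, and the right-hand sides of~\eqref{eq::gate} are non-negative on $D$. So $s=E$ is admissible and leads to $(c^+,0,0)\in P$.

There is also an interior equilibrium. Take $c=0$ and $q=0$, and let $w=w'$ and $\bar c$ be small and positive. Then $E>0$, and we take $s=E-e$ with $e$ small and positive.

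It remains to show that $P$ is maximal if and only if $\gamma\le1$. A state in $C(X)\setminus P$ has $\chi_\tau(c)=1+\varepsilon$ for some $\tau$ and some $\varepsilon>0$. Along its trajectory, $\chi_{\tau+t}(c_t)=1+\varepsilon$ and $E=e^++s\ge0$. By~\eqref{eq::gate}, we obtain a solution of the periodic system with initial phase $\tau$ and margin $\varepsilon$. Hence $\gamma>1$.

Conversely, let $\gamma>1$. Scale down the periodic solution of Lemma~\ref{lem::margin} until, at all times, $(w_t,0)\in\Delta$, the entries of $q$ are at most $1$, and every $\ell$ is at most $1/(2k)$, whether in force or not. Let $\varepsilon\in(0,1/(2k)]$ be a margin of the scaled solution. Start the clock with $c_i(0)=(1+\varepsilon)/k$ and with the other entries of each block equal and negative. At time $t$, the right-hand side of~\eqref{eq::gate} equals $-\varepsilon$ if the phase of $t$ lies in $T$. Otherwise it is at least
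\[
1-(1+\varepsilon)(1-1/k)\ \ge\ 1/(2k).
\]
Thus~\eqref{eq::gate} always holds, and we obtain a trajectory with $e_t=0$ and $c_t\notin D$. So $P$ is not maximal, which completes the reduction.

\subsection{Completeness}

We now work with an H-representation. Non-negative multiplier matrices are a standard way to certify invariance~\cite{Dorea1999}. The next lemma applies them to the reverse inclusion. It holds for real data and needs no interior equilibrium. We refer to~\cite{Berman1994} for Perron--Frobenius theory.

\begin{lemma}
\label{lem::block}
Suppose that $\Pre(P)=P\ne C(X)$. There are an integer $1\le p\le\mathsf f$, a set $S$ of rows, and a primitive non-negative matrix $W$ such that
\begin{equation}
\label{eq::W}
g_S(x_t)\le W g_S(x_{t+p})
\end{equation}
along every trajectory, while $g_S(x_0)\not\le0$ for some trajectory.
\end{lemma}

\begin{proof}
For each $i$, the linear program
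\[
\max\{g_i(x)\mid (x,u)\in X\times\U,\ g(Ax+Bu)\le0\}
\]
is feasible and has a non-positive value. Dualizing the last constraint gives the rows of a matrix $M\ge0$ with $g(x)\le Mg(Ax+Bu)$ on $X\times\U$.

Call $i$ violated if $g_i$ is positive somewhere on $C(X)$. In the directed graph of $M$ restricted to the violated indices, choose a strongly connected component $T$ without outgoing edges. All states of a trajectory lie in $C(X)$, so the other indices make non-positive contributions, and
\[
g_T(x_t)\le M_{TT}\,g_T(x_{t+1}).
\]
In particular, $M_{TT}\ne0$. This matrix is therefore irreducible, with some period $p\le\mathsf f$. Its $p$-th power is block diagonal with primitive blocks. Take one block as $W$ and its index set as $S$.
\end{proof}

Let $\rho>0$ be the Perron root of $W$. There are positive eigenvectors $\pi,\xi$ and a number $0<\theta<\rho$ with
\begin{equation}
\label{eq::perron}
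\pi^\tr W=\rho\pi^\tr,\qquad W^t=\rho^t\xi\pi^\tr+O(\theta^t).
\end{equation}

\begin{proposition}
\label{prop::periodic}
A control invariant polytope $P\subseteq X$ with $\mathsf f$ inequalities and an interior equilibrium is maximal if and only if $\Pre(P)\subseteq P$ and every periodic trajectory of period at most $\mathsf f$ lies in $P$.
\end{proposition}

\begin{proof}
Both conditions are necessary. Suppose that $\Pre(P)\subseteq P$ and $P\neq C(X)$. Discard any zero rows of $H$ and apply Lemma~\ref{lem::block}. The equilibrium $\bar x$ satisfies $\pi^\tr g_S(\bar x)<0$ and $\pi^\tr g_S(\bar x)\le\rho\,\pi^\tr g_S(\bar x)$, so $\rho\le1$. On a trajectory with $g_S(x_0)\not\le0$, boundedness of $X$ gives
\[
g_S(x_0)\le W^tg_S(x_{tp})=\rho^t\xi\,\pi^\tr g_S(x_{tp})+o(1).
\]
Hence $\rho=1$ and $\liminf_t\pi^\tr g_S(x_{tp})>0$. Average the segments $(x_{tp+j},u_{tp+j})_{0\le j\le p}$ over $0\le t<t_1$. The averages satisfy~\eqref{eq::system}, and their end states differ by $(x_{t_1p}-x_0)/t_1\to0$. An accumulation point yields a $p$-periodic trajectory whose initial state has $\pi^\tr g_S>0$ and so lies outside $P$.
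\end{proof}

The first condition is checked by $\mathsf f$ linear programs. The second is checked by $\mathsf f^2$ linear programs, one for each period and each row of $g$. This proves the polynomial bound for H-polytopes. The facets of a V-polytope can be listed in exponential time by examining subsets of its points. The same test then runs in exponential time, which completes the proof of Theorem~\ref{thm::main}.

\begin{remark}
The clock in the reduction is uncontrollable, and this matters. Let $(A,B)$ be controllable, with the origin interior to both $P$ and $\U$. All small states can then be steered to the origin within $X$. Inequality~\eqref{eq::W} with $\rho=1$ would give the affine function $\pi^\tr g_S$ a local maximum at the origin, making it a negative constant. So $\Pre(P)\subseteq P$ alone decides maximality, in line with the classical convergence results~\cite{Gutman1987,Liu2022}. For such systems, the V-polytope problem lies in \textsc{coNP}.
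\end{remark}

\section{Verification without an Interior Equilibrium}

We now allow arbitrary candidates, including lower-dimensional ones.

\begin{theorem}
\label{thm::general}
Deciding whether an H-polytope $P$ equals $C(X)$ is \textsc{coNP}-complete. Hardness persists if $P$ is the cube $[0,1]^n$ and is known to be control invariant.
\end{theorem}

Without the last restriction, hardness follows from~\cite{Villanueva2026} by taking $P=X$. The restricted version shows that the interior equilibrium in Theorem~\ref{thm::main} cannot be dropped unless $\textsc{P}=\textsc{NP}$. Most of the work lies in the upper bound.

\subsection{Hardness}

The reduction passes through a termination problem, for which hardness in general is known~\cite{Zhao2026}. We need a bounded instance with a zero solution, and build one from the expansion of the parabola in tent maps, as used in~\cite{Yarotsky2017}.

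Take a 3-CNF formula with $k$ variables and put $N=3k+1$. For $w=(\tau,z_0,\dots,z_N)$, give the $i$-th variable the value $z_{3i}$ and its negation the value $\tau-z_{3i}$. Let $\U$ consist of the pairs $(w,w')$ with entries in $[0,1]$ such that the values in each clause sum to at least $\tau/2$, and
\begin{gather*}
\tau/2\le z_0\le\tau,\qquad\tau'=z_0,\qquad z_0-z_0'\le\sum_{l=1}^N4^{-l}z_l,\\
z_l\le2\min(z_{l-1},\tau-z_{l-1})\quad(1\le l\le N),\qquad z_{3i+1}\le\tau/4\quad(1\le i\le k).
\end{gather*}
We claim that the formula is satisfiable if and only if there is a sequence with $w_0\ne0$ and $(w_t,w_{t+1})\in\U$ for all $t$.

Let $T(z)=2\min(z,1-z)$ and $\psi(z)=z(1-z)$. Then $4\psi(z)=T(z)+\psi(T(z))$, and $z+\psi(z)$ is strictly increasing on $[0,1]$. For $\tau=1$, the constraints therefore give
\begin{equation}
\label{eq::tent}
\psi(z_0)\ \ge\ \sum_{l=1}^N4^{-l}z_l+4^{-N}\psi(z_N),
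\end{equation}
with equality exactly when $z_l=T(z_{l-1})$ for all $l$.

In a sequence as in the claim, all $\tau_t$ are positive. By~\eqref{eq::tent}, the ratios $\lambda_t=\tau_{t+1}/\tau_t\in[1/2,1]$ satisfy
\[
\lambda_t(1-\lambda_{t+1})\le\sum_{l=1}^N4^{-l}z_{l,t}/\tau_t\le\lambda_t(1-\lambda_t).
\]
They are thus non-decreasing and converge. Every accumulation point of $w_t/\tau_t$ consequently attains equality in~\eqref{eq::tent}. At such a point $T(z_{3i})\le1/4$, so $z_{3i}$ is within $1/8$ of $0$ or $1$. Rounding satisfies every clause, since three false literals would sum to at most $3/8$.

Conversely, $T^3$ maps both $[0,1/8]$ and $[7/8,1]$ onto $[0,1]$. Given a satisfying assignment, set $z_{3k}$ equal to its last bit, so that $z_N=0$. Choose preimages backwards, with each $z_{3i}$ within $1/8$ of the $i$-th bit and with $z_0\ge7/8$. The sequence $w_t=z_0^t\,(1,z_0,\dots,z_N)$ proves the claim.

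Now use the input $(w,w')\in\U$ and the dynamics
\[
(a,b,c,d)^+=(w',\,-w',\,a-w,\,b+w).
\]
Let $X$ restrict the entries of $a,b$ to $[-1,1]$ and those of $c,d$ to $[0,1]$. The zero input keeps $P=[0,1]^n$ invariant. Along any trajectory, $c_{t+2},d_{t+2}\ge0$ force $w_{t+1}=w_t'$. If the formula is unsatisfiable, then $w_0=0$. Hence $a_0=c_1\ge0$ and $b_0=d_1\ge0$, and $P$ is maximal. If it is satisfiable, the above sequence shows that $(w_0,-w_0,0,0)\in C(X)\setminus P$.

\subsection{Completeness}

Periodic trajectories must now be replaced by exponential-polynomial ones.

\paragraph{Runs and modes.}
Fix $p$. Collect a state, the next $p$ inputs and a homogenizing variable $\tau$ into a vector $z\in\R^\nu$, where $\nu=n+pm+1$. The homogenized constraints of $p$ steps of~\eqref{eq::system}, together with $\tau^+=\tau\ge0$, take the form
\[
Fz+Gz^+\ge0 .
\]
A trajectory, sampled every $p$ steps with $\tau=1$, is a bounded solution. We extend $g$ linearly by $g(z)=Hx-\tau h$.

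The \emph{slacks} of a sequence $z$ are the sequences $s_j(z)_t=F_jz_t+G_jz_{t+1}$. A \emph{run} is a real sequence whose slacks are eventually non-negative. Since $X$ and $\U$ are bounded, a run has a tail that is zero or a positive multiple of a sampled trajectory.

A \emph{mode} with base $\mu\in\mathbb C\setminus\{0\}$ is a sequence $\mu^tq(t)$, where $q$ is a vector polynomial of degree at most $3\nu$. Adapting a term from~\cite{Karimov2026}, we call a run \emph{regular} if it is a finite sum of real modes with positive bases. Any linear expression in such a run has an eventually constant sign. A mode $y'$ is \emph{dominated} by a regular run $y$ if $s_j(y')=O(s_j(y))$ as $t\to\infty$, for every $j$.

\begin{definition}
A \emph{witness} consists of an integer $1\le p\le\mathsf f$, a regular run $y$, a mode $y'$ dominated by $y$, and an index $i$, such that $g_i(y)$ is eventually positive or $g_i(y')$ is not $O(|g_i(y)|)$.
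\end{definition}

\begin{proposition}
\label{prop::witness}
Let the data be real. If $P=C(X)$, there is no witness. If $\Pre(P)=P\ne C(X)$, there is a witness.
\end{proposition}

The proof uses three lemmas, which hold for arbitrary real $F$ and $G$. Write $R(\zeta)=F+\zeta G$ and let $\sigma$ be the forward shift. For a sequence $a$, put
\[
\rate(a)=\limsup_{t\to\infty}|a_t|^{1/t},\qquad \widehat a(\zeta)=\sum_{t\ge0}a_t\zeta^{-t-1}.
\]
In the lemmas, $z$ is a bounded real sequence whose slacks $s_j=s_j(z)$ are non-negative at all times, and $\ell$ is a real linear functional.

\begin{lemma}
\label{lem::pole}
Let $\lambda>0$ and $I=\{j\mid\rate(s_j)\le\lambda\}$, and let $I_\infty$ consist of the $j\in I$ with $\widehat s_j(\lambda)=\infty$. There is a real mode $y$ with base $\lambda$ whose slacks are eventually positive on $I_\infty$ and zero on $I\setminus I_\infty$.

Suppose also that $\rate(\ell z)\le\lambda$ and that $\widehat{\ell z}$ continues meromorphically to a pole at $\omega\lambda$, where $|\omega|=1$. Then $y$ can be chosen together with a mode $y'$ with base $\omega\lambda$ such that $\ell y'\ne0$ and $s_j(y')=O(s_j(y))$ for all $j\in I$.
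\end{lemma}

\begin{proof}
We prove the second statement. For the first, omit everything involving $\ell$ and $Z'$. Consider the equations
\begin{equation}
\label{eq::transform}
R_I(\zeta)Z=\widehat s_I(\zeta)+G_Iz_0,\qquad\ell Z=\widehat{\ell z}(\zeta).
\end{equation}
For large $|\zeta|$ they are solved by $Z=\widehat z(\zeta)$. Choose a polynomial basis of the left kernel of their matrix over $\R(\zeta)$. By the identity theorem, it annihilates the right-hand side for all $|\zeta|>\lambda$. It also spans the left kernel at all but finitely many $\zeta$. Thus~\eqref{eq::transform} is solvable for all but finitely many $\zeta$ with $|\zeta|>\lambda$.

For real $\zeta>\lambda$, maximize $\eta$ over $(Z,Z',\eta)\in\R^\nu\times\mathbb C^\nu\times\R$ subject to
\begin{align*}
R_j(\zeta)Z&\ge\eta &&(j\in I_\infty),\\
|R_j(\zeta)Z|&\le K &&(j\in I\setminus I_\infty),\\
|\re R_j(\omega\zeta)Z'|,\ |\im R_j(\omega\zeta)Z'|&\le R_j(\zeta)Z+K &&(j\in I),\\
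\re(\kappa\,\ell Z')\ge\eta,\qquad(\zeta-\lambda)\eta&\le1 .
\end{align*}
Here $K=2\|Gz_0\|_\infty+\sum_{j\in I\setminus I_\infty}\widehat s_j(\lambda)$, and $\kappa\in\mathbb C$ is chosen so that $\re(\kappa\,\widehat{\ell z}(\omega\zeta))\to+\infty$ as $\zeta\downarrow\lambda$. Insert solutions of~\eqref{eq::transform} at $\zeta$ and $\omega\zeta$, and use $|\widehat s_j(\omega\zeta)|\le\widehat s_j(\zeta)$. This shows that the optimal value, which is finite, tends to $+\infty$ as $\zeta\downarrow\lambda$.

Take a rational selection $(Z,Z',\eta)$. Then $\eta\to+\infty$, and all poles have order at most $3\nu+1$. Define the modes
\[
y_t=\Res_{\zeta=\lambda}\zeta^tZ(\zeta),\qquad y'_t=\omega^t\Res_{\zeta=\lambda}\zeta^tZ'(\zeta).
\]
Their slacks are given by the same formulas with $R_j(\zeta)Z$ and $R_j(\omega\zeta)Z'$ in place of $Z$ and $Z'$. A pole of order $k$ with leading coefficient $a$ gives a residue asymptotic to $a\binom{t}{k-1}\lambda^{t-k+1}$, and a function without a pole gives zero. The first two lines of constraints therefore give the asserted signs. The third bounds the pole order of $R_j(\omega\zeta)Z'$ by that of $R_j(\zeta)Z$. The last forces a pole of $\ell Z'$.
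\end{proof}

The next lemma treats the rows outside $I_\infty$. Its final step follows the usual proof of Pringsheim's theorem.

\begin{lemma}
\label{lem::decay}
Let $a_j$ be finitely many non-negative sequences that are $o(\lambda^t)$, where $\lambda>0$. Let $c_j$ be real polynomials that are positive on an open interval with right endpoint $\lambda$. If $\sum_jc_j(\sigma)a_j=0$, then $\rate(a_j)<\lambda$ for every $j$.
\end{lemma}

\begin{proof}
Rescale so that $\lambda=1$, and write $c_j(\sigma)=\sum_{l\ge m_j}c_{jl}(1-\sigma)^l$ with $c_{jm_j}>0$. Define $a_j^{(k)}=(1-\sigma)^{-k}a_j$ for $k\le0$, and
\[
a_j^{(k+1)}(t)=\sum_{t'\ge t}a_j^{(k)}(t')
\]
for $k\ge0$, allowing the value $+\infty$. This formula also holds for $k<0$, by telescoping. For $k\ge0$ we have $0\le a_j^{(k)}\le a_j^{(k+1)}$.

We claim that, for every $k\ge0$, all $a_j^{(k-m_j)}$ are finite and
\begin{equation}
\label{eq::tails}
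\sum_{j}\sum_{l\ge m_j}c_{jl}\,a_j^{(k-l)}=0 .
\end{equation}
For $k=0$ this is the hypothesis. To pass to $k+1$, sum~\eqref{eq::tails} over all times $t'\ge t$. The series with $l>m_j$ converge by the induction hypothesis, and those with $l=m_j>k$ telescope. The remaining series have non-negative terms, so they converge too. This proves the claim.

Let $b_k=\sum_ja_j^{(k-m_j)}(0)$. For large $k$, separating the terms $l=m_j$ in~\eqref{eq::tails} gives $b_k\le Kb_{k-1}$ with a constant $K\ge1$. Hence
\[
\sum_t\binom{t+k}{k}a_j(t)=a_j^{(k+1)}(0)=O(K^k).
\]
Multiply by $\delta^k$, where $0<\delta<1/K$, and sum over $k$. We obtain $\sum_t(1-\delta)^{-t-1}a_j(t)<\infty$.
\end{proof}

Let $r_j$ be the supremum of $\rate(s_j(y))$ over all regular runs $y$. Part~(a) below refines the existence of exponential-polynomial runs in~\cite{Karimov2026} by controlling the rate of every slack. Part~(b) covers outputs that change sign.

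\begin{lemma}
\label{lem::rates}
\textup{(a)} We have $\rate(s_j)\le r_j$ for every $j$.

\textup{(b)} If $\rate(\ell z)>r>0$, some mode $y'$ dominated by a regular run has $\rate(\ell y')>r$. Its base can be taken to be positive or a root of a non-zero minor of $R$.
\end{lemma}

\begin{proof}
Regular runs are closed under addition. So, for each $\lambda>0$, there is a regular run $y^\lambda$ in which every row with $r_j>\lambda$ has a slack of rate greater than $\lambda$. Suppose that a real mode with base $\lambda$ has eventually non-negative slacks in all rows with $r_j\le\lambda$. Adding $y^\lambda$ to it gives a regular run, which we call its \emph{completion}. Completion eventually decreases no slack.

(a) Suppose otherwise, and let $\lambda$ be the largest value of $\rate(s_j)$ among the offending rows. In the notation of Lemma~\ref{lem::pole}, all rows outside $I$ have $r_j>\lambda$. The mode from that lemma can thus be completed, which gives $r_j\ge\lambda$ on $I_\infty$. Therefore
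\[
J:=\{j\mid r_j<\lambda\}\subseteq I\setminus I_\infty .
\]
In particular, $s_j=o(\lambda^t)$ for $j\in J$. By the choice of $\lambda$, one of these slacks has rate $\lambda$.

Let $\max_Jr_j<\zeta<\lambda$. No vector $Z$ satisfies $0\ne R_J(\zeta)Z\ge0$, since completing the mode $\zeta^tZ$ would give $r_j\ge\zeta$ for some $j\in J$. By Stiemke's theorem of the alternative~\cite{Schrijver1986}, there is $c\ge\ones$ with $c^\tr R_J(\zeta)=0$. Take a rational selection as $\zeta\uparrow\lambda$, and multiply by the square of its denominator. This gives polynomials $c_j$, positive just to the left of $\lambda$, with $c^\tr R_J=0$ identically. Hence $\sum_{j\in J}c_j(\sigma)s_j=0$. Lemma~\ref{lem::decay} now gives $\rate(s_j)<\lambda$ throughout $J$, a contradiction.

(b) Put $\lambda=\rate(\ell z)$ and $J=\{j\mid r_j<\lambda\}$. Suppose first that $\ell$ is not in the row space of $R_J$ over $\R(\zeta)$. For all but finitely many real $\zeta$, there is then a vector $Z$ with $R_J(\zeta)Z=0$ and $\ell Z\ne0$. Choose such a $\zeta\in(r,\lambda)$. The mode $\zeta^tZ$ is dominated by $y^\zeta$.

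Otherwise, Cramer's rule gives $d\,\ell=c^\tr R_J$, with a polynomial vector $c$ and a non-zero minor $d$ of $R_J$. By~(a), the sequence $d(\sigma)\ell z=c(\sigma)^\tr s_J$ has rate less than $\lambda$. So $\widehat{\ell z}$ is meromorphic outside a disc of radius less than $\lambda$, with poles only at roots of $d$. Since $\rate(\ell z)=\lambda$, one pole has modulus $\lambda$. Lemma~\ref{lem::pole} supplies modes $y$ and $y'$. By~(a), all rows outside $I$ have $r_j>\lambda$. Hence $y$ can be completed, and its completion dominates $y'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop::witness}]
If $P=C(X)$, every run eventually satisfies $g\le0$. If $y$ dominates $y'$, then $y\pm\varepsilon\re y'$ and $y\pm\varepsilon\im y'$ are runs for small $\varepsilon>0$. So $g_i(y')=O(|g_i(y)|)$ for all $i$, and there is no witness.

Now let $\Pre(P)=P\ne C(X)$. Take $p,S,W$ from Lemma~\ref{lem::block}, and a sampled trajectory $z$ with $g_S(z_0)\not\le0$. By~\eqref{eq::W} and~\eqref{eq::perron}, the inequality
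\begin{equation}
\label{eq::scalar}
\pi^\tr g_S(y_t)\le\rho\,\pi^\tr g_S(y_{t+1})
\end{equation}
holds for all $t$ when $y=z$, and for large $t$ when $y$ is any run.

Suppose first that $\pi^\tr g_S(z_t)>0$ for some $t$. By~\eqref{eq::scalar}, this sequence stays positive from then on and has rate at least $1/\rho$. Append the row $\pi^\tr g_S\ge0$ to the system, and apply Lemma~\ref{lem::rates}(a) to a tail of $z$. We get a regular run $y$ on which $\pi^\tr g_S$ is eventually positive. Some $g_i(y)$ is then eventually positive, which gives a witness with $y'=0$.

Suppose instead that $\pi^\tr g_S(z_t)\le0$ for all $t$. Then
\[
g_S(z_0)\le W^tg_S(z_t)\le O(\theta^t)\,\|g_S(z_t)\|\,\ones .
\]
The left-hand side has a positive entry, so $\rate(g_i(z))\ge1/\theta>1/\rho$ for some $i\in S$. Lemma~\ref{lem::rates}(b) gives a regular run $y$ dominating a mode $y'$ with $\rate(g_i(y'))>1/\rho$. If a component of $g(y)$ is eventually positive, we have a witness. If not, then eventually $g_S(y)\le0$, and~\eqref{eq::scalar} with $\pi>0$ gives $g_i(y)=O(\rho^{-t})$. Hence $g_i(y')$ is not $O(|g_i(y)|)$, and again we have a witness.
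\end{proof}

\paragraph{Size of the witness.}
Let the data be rational, and take the witness just constructed. Call the slacks and the components of $g$ \emph{forms}. Delete every mode of $y$ that supplies the leading term of no form. This preserves the witness and leaves at most one mode per form.

For each remaining mode $\lambda^tq(t)$, record for every form whether its polynomial factor vanishes and, if not, its degree and leading sign. Since $q$ may be scaled, this record is expressed by a linear system in the coefficients of $q$, with conditions $=0$, $\ge1$ and $\le-1$. Its matrix is affine in $\lambda$ and has polynomial size.

If $g_i(y)$ is eventually positive, take $y'=0$. Otherwise, let $\mu$ be the base of $y'$, and scale $y'$ so that the leading coefficient of $g_i(y')$ is $1$. Record this equation and the vanishing of all coefficients that are zero in the slacks of $y'$. This gives a system of complex linear equations, affine in $\mu$.

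Any solutions of these systems form a witness, provided that the bases of $y$ and $|\mu|$ keep their order and coincidences. Call a number \emph{critical} if it is a root of a non-zero minor of $R$ or of the augmented matrix of one of these systems. By Lemma~\ref{lem::rates}(b), $\mu$ is positive or critical. Mark zero, all positive critical numbers, and $|\mu|$ if $\mu$ is critical. Solvability of each system is constant on each unmarked interval of $(0,\infty)$.

Every marked number is algebraic, with degree and logarithmic height polynomial in the input length $s$. Marked numbers are therefore at most $2^{\mathrm{poly}(s)}$, and distinct ones are at least $2^{-\mathrm{poly}(s)}$ apart~\cite{Basu2006}. We can thus move the unmarked positive bases, within their intervals, to rationals of polynomial length while keeping their order and coincidences. Finally, take basic solutions. The coefficients of each mode are then ratios of polynomial-size minors evaluated at its own base.

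To check this witness, one determines signs or vanishing of polynomials at one algebraic number at a time, and compares the moduli of two bases at a time. Both operations take polynomial time~\cite{Basu2006}. No field containing all the bases is needed.

We can now finish the proof of Theorem~\ref{thm::general}. The inclusions $P\subseteq X$ and $\Pre(P)\subseteq P$ are tested by linear programming. Failure of control invariance has a short certificate, since verifying invariance of an H-polytope is in \textsc{coNP}~\cite{Villanueva2026}. In every other instance with $P\ne C(X)$, we have $\Pre(P)=P$, and a short witness exists. \qed

\section{Practical Implication}

The outer iteration $X_0=X$, $X_{k+1}=\Pre(X_k)$ can fail to terminate even when $C(X)$ is a polytope. For example, take $x^+=(x_2,\,x_1+x_2)$ and $X=[-1,1]^2$. Then $C(X)$ is the segment with endpoints $\pm(1,(1-\sqrt5)/2)$, while every iterate is rational. Proposition~\ref{prop::witness} removes the need for finite termination.

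\begin{corollary}
\label{cor::compute}
Given rational $A,B,X,\U$ and an integer $\mathsf f$, it is decidable whether $C(X)$ is a non-empty polytope defined by at most $\mathsf f$ inequalities. If $C(X)$ is a polytope, it has an H-representation with real algebraic entries. There is an algorithm that halts exactly when $C(X)$ is a polytope, and then returns such a representation.
\end{corollary}

\subsection{Proof of Corollary~\ref{cor::compute}}

Regard the entries of $(H,h)$ as real unknowns. The statement that $P$ is non-empty and $\Pre(P)=P$ is a first-order formula over the reals. If a witness exists, there is one with $p\le\mathsf f$ and with at most one mode of $y$ per form. All modes have degree at most $3\nu$. Being such a witness is a Boolean combination of polynomial sign conditions on $(H,h)$ and on the real and imaginary parts of the bases and coefficients.

By Proposition~\ref{prop::witness}, we can therefore construct a first-order formula with rational coefficients that expresses $\emptyset\ne P=C(X)$. Quantifier elimination decides whether it has a solution, and produces an algebraic solution if it does~\cite{Basu2006}.

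Averaging a trajectory shows that $C(X)$ is non-empty if and only if there is an equilibrium, which one linear program decides. The algorithm runs this test first, and then tries $\mathsf f=1,2,\dots$ in turn. \qed

\section{Conclusion}

Equality of a polytope with the maximal control invariant set is decidable for every linear system with rational polytopic constraints. For H-polytopes, this infinite-horizon property has the same complexity as invariance. Once invariance and an interior equilibrium are known, polynomially many linear programs settle it. The same task for V-polytopes is \textsc{EXPTIME}-complete, so the representation that makes invariance easy makes maximality provably intractable. One case is not classified exactly here. For V-polytopes with no assumption on equilibria, the problem is \textsc{EXPTIME}-hard, while facet enumeration and Theorem~\ref{thm::general} place it only in \textsc{coNEXPTIME}.

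\begin{thebibliography}{99}

\bibitem{Arithmetic2026}
The arithmetic of nontermination in linear constraint loops. Preprint, arXiv:2612.23692, 2026.

\bibitem{Arora2009}
S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.

\bibitem{Balaji2019}
N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi. On the complexity of value iteration. In \emph{Proc.\ ICALP}, 2019. arXiv:1807.04920.

\bibitem{Basu2006}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{Berman1994}
A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{Bertsekas1972}
D.~P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. \emph{IEEE Transactions on Automatic Control}, 17(5), 1972.

\bibitem{Blanchini2015}
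F.~Blanchini and S.~Miani. \emph{Set-Theoretic Methods in Control}. Birkh\"auser, second edition, 2015.

\bibitem{Dorea1999}
C.~E.~T. D\'orea and J.-C. Hennet. $(A,B)$-invariant polyhedral sets of linear discrete-time systems. \emph{Journal of Optimization Theory and Applications}, 103(3), 1999.

\bibitem{Gutman1986}
P.-O. Gutman and M.~Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. \emph{IEEE Transactions on Automatic Control}, 31(4), 1986.

\bibitem{Gutman1987}
P.-O. Gutman and M.~Cwikel. An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states. \emph{IEEE Transactions on Automatic Control}, 32(3), 1987.

\bibitem{Karimov2026}
T.~Karimov, J.~Ouaknine, and J.~Worrell. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.

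\bibitem{Liu2022}
Z.~Liu and N.~Ozay. On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726, 2022.

\bibitem{Schrijver1986}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Stockmeyer1973}
L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc.\ STOC}, 1973.

\bibitem{Villanueva2026}
M.~E. Villanueva and B.~Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

\bibitem{Yarotsky2017}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

\bibitem{Zhao2026}
Y.~Zhao, T.~Zhao, and T.~Gan. On the termination of linear constraint loops. arXiv:2612.20477, 2026.

\end{thebibliography}

\end{document}
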